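# Side, Not Rank: How Low-Rank Gradient Projection Preserves or Destroys the Generalization of Zeroth-Order SAM in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers such as LORENZA combine Sharpness-Aware Minimization (SAM) with a projection of each update onto a low-rank subspace taken from the gradient. We ask whether the bias toward flat minima survives this projection. We study single-gradient zeroth-order SAM with isotropic perturbations and projected SGD steps, as first the step size and then the perturbation radius tend to zero. For smooth least-squares models, under nondegeneracy conditions, we derive the limiting flow along the interpolating solutions. We then analyze this flow for all time in noiseless Gaussian sensing of a rank-$k$, $d\times d$ matrix by a wide two-layer linear network, started from the result of ordinary training with a near-isotropic initialization. The side on which the gradient is projected decides the outcome. On the input side, rank one suffices to reach minimal sharpness and recover the target from $O(kd)$ samples. On the hidden side, or on both sides, the test error stays close to that of the zero predictor for sample sizes up to a small multiple of $d^2$. This happens at every rank $r\le d$, although at $r=d$ the projection leaves every unperturbed gradient unchanged. The cause is a determinant that hidden-side updates conserve to first order.

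## 1. Introduction

Optimizer states take up much of the memory needed to train a large language model. LoRA (Hu et al., 2022) reduces this cost by training low-rank adapters. GaLore (Zhao et al., 2024) trains all the weights, but confines each update to a low-rank subspace that is periodically recomputed from the gradient.

Refael et al. (2025) observe that such methods can generalize worse than full fine-tuning, and ask whether the gap can be closed. Their optimizer, LORENZA, adds a SAM perturbation (Foret et al., 2021) computed from forward passes. It is meant to return a flat minimum. However, its convergence theorem bounds gradient norms, and these vanish at sharp and flat minima alike.

There is reason to doubt that the two ingredients cooperate. The subspace is fitted to the gradient of the loss, whereas SAM acts by moving along the gradient of the sharpness. This leaves a basic question: *does a subspace taken from the gradient contain the directions that SAM needs?*

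We answer it in overparameterized matrix sensing, a standard model in which flat minima provably generalize. Table 1 summarizes the answer.

**Table 1.** Long-time behavior of the limiting flow (Theorem 3.3 and Corollary 3.4). The target has rank $k$ and Frobenius norm one. Training starts from orthonormal weights of width $h\ge 2d$, and the sample size satisfies $C_0kd\le N\le cd^2$.

| Projection | Rank | Limiting Hessian trace | Error in Frobenius norm |
|---|---|---|---|
| None | full | minimal, at most $3\sqrt k$ | $0$ |
| Input side | any $1\le r\le d$ | minimal, at most $3\sqrt k$ | $0$ |
| Hidden side | any $1\le r\le d$ | at least $d/2$ | at least $1-C\sqrt N/d$ |
| Both sides | any $1\le r\le d$ | at least $d/2$ | at least $1-C\sqrt N/d$ |

The accuracy with which a subspace reproduces the gradient is therefore no guide to generalization. A rank-one projection succeeds where a projection with zero approximation error fails. The failing method even abandons the exact target when started at a suitable factorization of it.

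These results use a randomized range finder applied to one example. For orthonormal initialization and $d\ll N\ll d^2$, we also show that no other way of choosing hidden-side subspaces from the unperturbed gradient avoids the failure in the small-step limit. This includes the exact SVD of a batch of any size (Theorem 3.5).

## 2. Related work

**Implicit bias of SAM.** Li, Wang and Arora (2022) showed that label-noise SGD follows the Riemannian gradient flow of the Hessian trace along a manifold of minima, and deduced sparse recovery for diagonal networks. Wen, Ma and Li (2023) obtained the same flow for SAM with batch size one. Li, Wen and Lyu (2025) derived preconditioned flows for adaptive methods. Theorem 3.1 belongs to this line of work. Here the preconditioner is a mean projector, and it matters that it can be singular.

**Zeroth-order optimization.** Random perturbations penalize the Hessian trace (Orvieto et al., 2023). Ahn, Jadbabaie and Sra (2024) and Zhang et al. (2025) use this to prove convergence to approximate flat minima. Their updates have no rank constraint.

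**Flatness and generalization.** Ding et al. (2024) proved that the trace-flattest interpolants of overparameterized matrix sensing recover the target. Gatmiry et al. (2023) treat deeper linear networks. We use the reduction of Ding et al. to a weighted nuclear norm. Our concern is whether a projected optimizer can reach those interpolants.

**Conservation laws.** Gradient flow on a product $A^\top B$ conserves $AA^\top-BB^\top$ (Arora, Cohen and Hazan, 2018; Du, Hu and Lee, 2018), and SAM reduces the imbalance between factors (Li, Zhang and He, 2024). Our determinant is, up to sign, the product of the nonzero eigenvalues of this classical invariant. The new point is that it survives arbitrary motion inside the column spaces of the gradients.

**Low-rank gradient optimization.** He et al. (2025) showed that gradient noise can prevent GaLore from reaching a stationary point. Song, Ahn and Yun (2025) found empirically that confining SGD to the top Hessian eigenspace stalls training. Both are failures to reduce the training loss. The failure studied here occurs at zero training loss.

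## 3. Method

We first define the optimizer and derive its limiting flow. We then identify the conserved quantity and determine its effect on generalization. Matrix norms without a subscript are Frobenius norms.

### 3.1 Single-gradient SAM with projected updates

Let $\theta\in\mathbb R^D$ collect the weight matrices, and let $e_1,\dots,e_N:\mathbb R^D\to\mathbb R$ be smooth residuals. Write $e=(e_i)$ and let $J$ be its Jacobian. For a uniformly random batch $\xi\subseteq[N]$ of fixed size $b$, set

$$f_\xi=\frac1{2b}\sum_{i\in\xi}e_i^2,\qquad f=\mathbb E f_\xi,\qquad S=\frac1N\sum_{i=1}^N\|\nabla e_i\|^2 .$$

An *interpolant* is a point with $e=0$. At such a point, the sharpness $S$ equals $\operatorname{tr}\nabla^2f$.

> **Algorithm 1: Projected zeroth-order SAM**
>
> **Inputs:** $\theta_0$, step size $\eta$, radius $\rho$, refresh period $T$.
>
> **For** $t=0,1,2,\dots$
> 1. If $T$ divides $t$, choose an orthogonal projector $P$ on $\mathbb R^D$.
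> 2. Draw a fresh batch $\xi$ and an independent, uniformly random unit vector $u$.
> 3. Set $v=u$ if $f_\xi(\theta_t+\rho u)\ge f_\xi(\theta_t-\rho u)$, and $v=-u$ otherwise.
> 4. Set $\theta_{t+1}=\theta_t-\eta P\nabla f_\xi(\theta_t+\rho v)$.

Steps 2 and 3 give the one-query perturbation of Refael et al., with the probes placed at distance $\rho$. We use the ascent sign of their Definition 3.2; their pseudocode prints the opposite sign. As in their convergence theorem, the update is an SGD step. LORENZA also draws its perturbation inside the selected subspace. We call the version with $u$ uniform on the unit sphere of $\operatorname{range}P$ the *confined* variant, and state when a result covers it.

### 3.2 Subspace selection and the limiting flow

We use the randomized range finder of Halko, Martinsson and Tropp (2011) on one example. Draw a uniform index $i$. For each weight matrix $W$, let $G=\nabla_We_i$, which is the example's loss gradient up to a scalar. Draw independent Gaussian matrices $\Omega,\Omega'$ with $r$ columns. Let $Q$ and $V$ be orthonormal bases for the column spaces of $G\Omega$ and $G^\top\Omega'$. The three rules act on an update $\Delta$ of $W$ by

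$$\text{left: } QQ^\top\Delta,\qquad \text{right: }\Delta VV^\top,\qquad \text{two-sided: } QQ^\top\Delta VV^\top .$$

LORENZA is defined with two-sided projection and implemented with left projection.

**Theorem 3.1 (Limiting flow).** *Suppose the following hold on an open set $\mathcal O$.*

1. *At a refresh at $\theta$, the conditional mean of $P$ given the past is a locally Lipschitz function $\bar P(\theta)$.*
2. *The matrix $H=J\bar PJ^\top$ is invertible.*
3. *For every $\theta$, $\xi$ and $\rho>0$, a tie in Step 3 has probability zero.*

*Let $\theta_0\in\mathcal O$ be an interpolant, and suppose the solution of*

$$\dot\theta=-\bar Pw,\qquad w=\tfrac12\big(\nabla S-J^\top H^{-1}J\bar P\,\nabla S\big),\qquad\theta(0)=\theta_0, \tag{1}$$

*stays in $\mathcal O$ up to time $\tau$. Then there is a constant $C_\tau$ such that, for every sufficiently small $\rho$,*

$$\lim_{\eta\to0}\Pr\Big(\max_{t\le\tau D/(\eta\rho^2)}\|\theta_t-\theta(t\eta\rho^2/D)\|>C_\tau\sqrt\rho\Big)=0 .$$

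*The same holds for the confined variant if $P=\bar P(\theta)$ is deterministic, has constant rank, and has every $\nabla e_i(\theta)$ in its range. In that case $D$ is replaced by the rank.*

The proof is in Appendix A.1. Along (1), we have $J\dot\theta=0$ and

$$\dot S=-2\langle w,\bar Pw\rangle\le0. \tag{2}$$

The equilibria are the interpolants at which $\nabla S$ is orthogonal to $\ker J\cap\operatorname{range}\bar P$. Thus the rank affects the equilibria only through the range of the *mean* projector. If $\bar P$ is nonsingular, they are those of unprojected SAM.

### 3.3 A conserved volume

Suppose the loss depends on $A,B\in\mathbb R^{h\times d}$ only through $M=A^\top B$, where $h\ge2d$. Put

$$\Theta=[A\ \ B],\qquad\Gamma=\Theta^\top\Theta,\qquad \mathcal D(\Theta)=\{[BZ\ \ AZ']:Z,Z'\in\mathbb R^{d\times d}\}.$$

Left projection acts on the hidden dimension $h$, and right projection on the input dimension $d$. LORENZA's implementation projects the shorter side of a matrix. This is the hidden side whenever the layer has at least $h$ inputs and the task uses only $d$ of them. The unused columns receive no gradient and change only $D$ in our analysis.

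**Proposition 3.2 (Volume law).** *For any differentiable loss of $A^\top B$, the columns of the gradient in $A$ lie in $\operatorname{col}B$, and those of the gradient in $B$ lie in $\operatorname{col}A$. Suppose all updates between two refreshes have their columns in the column spaces of the gradients taken at the first refresh, at $\Theta$. Then the total update is $[BZ\ \ AZ']$ for some $Z,Z'$, and*

$$\det\Gamma_{\rm new}=\det\Gamma\cdot\det(I-ZZ')^2 .$$

The proof is in Appendix A.2. The proposition makes no assumption about the update inside the subspace. It therefore covers LORENZA with its own perturbation and Adam step, provided $r$ does not exceed the rank of the gradient. The volume $\det\Gamma$ changes only at second order in the update. It is exactly constant if only one factor moves in each period.

### 3.4 Generalization in matrix sensing

Fix $M_*\in\mathbb R^{d\times d}$ with rank $k$ and $\|M_*\|=1$. Let $X_1,\dots,X_N$ have independent $\mathcal N(0,1/d)$ entries, and set

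$$e_i(\Theta)=\langle X_i,A^\top B-M_*\rangle .$$

The test loss is proportional to $\|M-M_*\|^2$, and this quantity equals one for the zero predictor.

Throughout this subsection, $c,C,C_0$ are absolute constants, $C_0kd\le N\le d^2/16$ and $1\le r\le d$. The statements hold with probability at least $1-Ce^{-cd}$ over the data and any random initialization.

**Theorem 3.3 (The side decides).** *Let $\Theta_0$ be any interpolant with $\Gamma_0\succ0$. For each rule of Section 3.2, and for $P=I$, the flow (1) exists for all time and Theorem 3.1 applies.*

**(a)** *With right projection or no projection, $M(\tau)\to M_*$, and $S$ converges to its minimum over all interpolants. This minimum is at most $3\sqrt k$.*

**(b)** *Suppose that, for some $\alpha,K>0$,*

$$\|\Gamma_0/\alpha^2-I\|_{\rm op}\le\tfrac12,\qquad\|\Gamma_0/\alpha^2-I\|\le K,\qquad(1+K^2)N\le cd^2 .$$

*With left or two-sided projection, $S\ge\alpha^2d/2$ at all times, and*

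$$\limsup_{\tau\to\infty}\|M(\tau)\|^2\le C(1+K^2)\frac N{d^2}.$$

*When $r=d$, part (b) also holds for the confined variant.*

The proof is in Appendices A.3–A.5. At $r=d$, the left projector is the projector onto $\mathcal D(\Theta)$, so it fixes every unperturbed gradient at $\Theta$. Part (b) also allows the starting point

$$\Gamma_0=\begin{pmatrix}2I&M_*\\M_*^\top&2I\end{pmatrix},$$

which has zero test error. The projected flow then discards almost all of the correct predictor.

The next result starts from the solution that ordinary training produces.

**Corollary 3.4 (Sample-size separation).** *Let the initial weights either have orthonormal columns, with $\varepsilon=N/d^2$, or have independent $\mathcal N(0,1/h)$ entries, with $\varepsilon=N/d^2+N/h$. Assume they are independent of the data and $\varepsilon\le c$. Then gradient flow on $f$ converges to an interpolant $\Theta_0$.*

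*Run Algorithm 1 from $\Theta_0$ and fix $\delta>0$. Take any sufficiently large $\tau$, then sufficiently small $\rho$, then sufficiently small $\eta$. With probability at least $1-\delta$, the iterate at step $\lfloor\tau D/(\eta\rho^2)\rfloor$ satisfies*

$$\|M-M_*\|\le\delta\quad\text{with right projection or none},$$

$$\|M-M_*\|\ge1-C\sqrt\varepsilon\quad\text{with left or two-sided projection}.$$

The proof is in Appendix A.6. Close to an isotropic start, the obstruction does not depend on how the subspace is selected.

**Theorem 3.5 (Arbitrary hidden-side rules).** *Let $\Theta_0$ be an interpolant with $\|\Gamma_0-I\|\le K\le c$.*

**(a)** *Let $0\le\gamma\le c$. Every $\Theta$ with $S(\Theta)\le S(\Theta_0)+\gamma$ and $\det\Gamma\ge e^{-\gamma}\det\Gamma_0$ satisfies*

$$\|M\|^2\le C(K^2+d/N+\gamma).$$

**(b)** *Run Algorithm 1 with any rule, possibly depending on the whole past, whose projector has range inside $\mathcal D(\Theta)$ at each refresh. For every sufficiently small $\rho$ and every $\tau<\infty$, with probability tending to one as $\eta\to0$,*

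$$\max_{t\le\tau/\eta}\|M_t\|^2\le C(K^2+d/N).$$

The proof is in Appendix A.7. Orthonormal initialization in Corollary 3.4 gives $K^2\le CN/d^2$, so these bounds are small when $d\ll N\ll d^2$ and $\gamma$ is small. Part (a) applies to any optimizer that approximately conserves the volume: to generalize, it must *increase* the sharpness.

### 3.5 Deep nonlinear networks

The directions that reduce sharpness can also be missing from the gradient subspaces of nonlinear networks. We show this at the duplicated initialization commonly used to make the initial output zero (Chizat, Oyallon and Bach, 2019).

**Proposition 3.6.** *Consider a bias-free multilayer perceptron of any depth with smooth activation and scalar output. Let $\theta_0$ consist of two copies of one network with opposite output weights. Then every two-sided projector whose subspaces lie in the column and row spans of the per-example gradients at $\theta_0$ satisfies $P\nabla S(\theta_0)=0$. Moreover, $J\nabla S(\theta_0)=0$, while $\nabla S(\theta_0)\ne0$ unless all hidden-layer gradients of the $e_i$ vanish.*

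The proof is in Appendix A.8. This statement concerns one point, and we do not claim an all-time result for deep networks.

## 4. Discussion

In matrix sensing, a rank-one optimizer can match the exact recovery achieved by full-rank zeroth-order SAM. It can also lose that benefit entirely when the projection is transposed. This suggests judging a subspace rule by the range of its mean projector, and projecting a pair of multiplied factors on the dimensions they do not share.

The results have several limits.

- They are small-step results without convergence rates. At a fixed step size, the second-order term in Proposition 3.2 can accumulate over about $\eta^{-2}$ steps, whereas SAM acts over about $\eta^{-1}$ steps.
- Adam steps, and confined perturbations with $r<d$, are covered by Proposition 3.2 and Theorem 3.5(a) only. We do not determine their trajectories.
- The volume argument needs $h\ge2d$. Decoupled weight decay acts outside the subspace and does change the volume.

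## Impact Statement

This work is theoretical and reports no experiments. It identifies a design choice in memory-efficient training whose effect on test error cannot be detected from the training loss.

## A. Proofs

### A.1 Proof of Theorem 3.1

Fix a compact neighborhood in $\mathcal O$ of the trajectory of (1), and stop all processes when they leave it. Constants in this proof may depend on the model, this neighborhood, $T$ and $\tau$.

**The mean gradient.** Define

$$g_\rho(\theta)=\mathbb E\nabla f_\xi(\theta+\rho v),\qquad \nu_i=b^{-1}\mathbb E[\mathbf 1_{i\in\xi}\,e_i(\theta+\rho v)].$$

Taylor expansion gives

$$e_i(\theta+\rho v)=e_i+\rho\langle\nabla e_i,v\rangle+O(\rho^2),\qquad \nabla e_i(\theta+\rho v)=\nabla e_i+\rho\nabla^2e_i\,v+O(\rho^2).$$

The matrix $vv^\top=uu^\top$ is independent of $\xi$, and $\mathbb E[uu^\top]\nabla e_i=\nabla e_i/D$ in both variants. Hence

$$g_\rho=J^\top\nu+\frac{\rho^2}{2D}\nabla S+O(\rho\|e\|+\rho^3),\qquad\|\nu\|=O(\|e\|+\rho). \tag{3}$$

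By the choice of $v$,

$$0\le f_\xi(\theta+\rho v)-f_\xi(\theta-\rho v)=2\rho\langle\nabla f_\xi,v\rangle+O(\rho^3).$$

Therefore

$$\langle e,\nu\rangle=\frac{\|e\|^2}N+\rho\,\mathbb E\langle\nabla f_\xi,v\rangle+O(\rho^2\|e\|)\ge\frac{\|e\|^2}N-O(\rho^2\|e\|+\rho^3). \tag{4}$$

**The limit $\eta\to0$.** Fix $\rho$. Since ties have probability zero, $g_\rho$ is continuous by dominated convergence. In the confined variant, write $u=Pz/\|Pz\|$ with $z$ standard Gaussian. The same argument gives joint continuity in the current point and the refresh point wherever they coincide.

Each step has size $O(\eta)$. The increment over a period starting at $\theta$ therefore has conditional mean $-\eta T\bar P(\theta)g_\rho(\theta)+o(\eta)$, uniformly on the compact set. Over $O(1/\eta)$ periods, the centered increments form a martingale of variance $O(\eta)$. It tends to zero uniformly in probability by Doob's inequality.

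The interpolated paths, with time $t\eta$, are uniformly Lipschitz and hence tight. Every subsequential limit solves

$$\theta'=-\bar Pg_\rho \tag{5}$$

until it reaches the boundary of the neighborhood. It suffices to prove the claimed bound for every solution of (5).

**The residual stays small.** Let $U=e^\top H^{-1}e$, which is initially zero. While $\|e\|\le\rho$, equation (3) gives $\theta'=O(\rho)$ and $e'=-H\nu+O(\rho^2)$. Since $H^{-1}$ is Lipschitz, (4) gives, almost everywhere,

$$U'=-2\langle e,\nu\rangle+O(\rho^3)\le-cU+C\rho^3 .$$

Thus $\|e\|=O(\rho^{3/2})$. For small $\rho$, the condition $\|e\|\le\rho$ is never violated.

**The tangential motion.** Put $E=\bar PJ^\top H^{-1}$ and $\tilde\theta=\theta-Ee$. We have $(I-EJ)\bar PJ^\top=0$ and $\frac12(I-EJ)\bar P\nabla S=\bar Pw$. It follows that

$$\tilde\theta'=-(I-EJ)\bar Pg_\rho-E'e=-\frac{\rho^2}D\bar Pw+O(\rho^{5/2}).$$

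The field $\bar Pw$ is Lipschitz, and $\|\tilde\theta-\theta\|=O(\rho^{3/2})$. Grönwall's inequality on $[0,\tau D/\rho^2]$ bounds the distance to the time-rescaled solution of (1) by $O(\sqrt\rho)$. In particular, the boundary is not reached. ∎

### A.2 Proof of Proposition 3.2

If $R$ is the gradient of the loss in $M$, the gradients in $A$ and $B$ are $BR^\top$ and $AR$. The total update therefore lies in $\mathcal D(\Theta)$, and

$$\Theta_{\rm new}=\Theta\begin{pmatrix}I&Z'\\Z&I\end{pmatrix}.$$

The last matrix has determinant $\det(I-ZZ')$. ∎

### A.3 Proof of Theorem 3.3: the flow exists

Here $\nabla e_i=[BX_i^\top\ \ AX_i]$ and $S=\langle L,\Gamma\rangle$, where

$$L=\operatorname{diag}(L_A,L_B),\qquad L_A=\frac1N\sum_iX_iX_i^\top,\qquad L_B=\frac1N\sum_iX_i^\top X_i.$$

The vector $w$ in (1) takes the form

$$w=\Theta\Lambda=[AL_A-BR^\top\ \ \ BL_B-AR],\qquad\Lambda=\begin{pmatrix}L_A&-R\\-R^\top&L_B\end{pmatrix}, \tag{6}$$

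where $R=\sum_i\lambda_iX_i$ and $\lambda=\frac12H^{-1}J\bar P\nabla S$.

**The data.** By Facts B.1 and B.2, with probability at least $1-Ce^{-cd}$:

- **(D1)** $\|L-I\|_{\rm op}\le C/\sqrt N\le0.01$. Hence $\|L-I\|^2\le Cd/N$.
- **(D2)** $0.98\|Z\|^2\le\frac dN\sum_i\langle X_i,Z\rangle^2\le1.02\|Z\|^2$ whenever $\operatorname{rank}Z\le5k$.
- **(D3)** $\|\sum_i\lambda_iX_i\|\ge\frac12\sqrt d\,\|\lambda\|$ for all $\lambda\in\mathbb R^N$.

For (D1), apply Fact B.1 to the $d\times Nd$ matrices $[X_1\cdots X_N]$ and $[X_1^\top\cdots X_N^\top]$. For (D3), apply it to the $d^2\times N$ matrix of vectorized measurements.

Almost surely, every $X_i$ is invertible, every $\langle X_i,M_*\rangle$ is nonzero, and:

- **(D4)** $J$ has rank $N$ at every interpolant with $M\ne M_*$, even if $\Gamma$ is singular.

Indeed, on the open set $M\ne M_*$, the map $(\Theta,X_1,\dots,X_N)\mapsto e$ is a submersion, as one sees by varying the $X_i$. Fact B.4 then gives (D4).

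Set $\beta=3\sqrt N/d$. Cauchy–Schwarz, (D2) and (D3) show that every $R\in\operatorname{span}\{X_i\}$ satisfies $|\langle R,Z\rangle|\le\beta\|R\|\|Z\|$ when $\operatorname{rank}Z\le k$. In particular,

$$|\langle R,M_*\rangle|\le\beta\|R\|,\qquad\|R\|_{\rm op}\le\beta\|R\|. \tag{7}$$

**The mean projectors.** Let $\mathcal O=\{\Gamma\succ0\}$. Consider the block $A$; the block $B$ is symmetric. Its left and right subspaces are distributed as

$$\operatorname{col}(BX_i^\top U)\qquad\text{and}\qquad\operatorname{col}\big(X_i(B^\top B)^{1/2}U'\big),$$

where $U,U'$ are independent uniform $d\times r$ orthonormal frames. On $\mathcal O$, their projectors are smooth in $\Theta$, locally uniformly over the frames. So $\bar P$ is locally Lipschitz.

For each $i$, the mean left projector is positive definite on $\operatorname{col}B$, and the mean right projector is positive definite on $\mathbb R^d$. Thus $\operatorname{range}\bar P=\mathcal D(\Theta)$ for the left and two-sided rules. At $r=d$, their $P$ is deterministically the projector onto $\mathcal D(\Theta)$.

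For the right rule, $\bar P\Delta=\Delta\Pi$ with $\Pi=\operatorname{diag}(\Pi_A,\Pi_B)$. The subspace for $A$ contains $X_ix$, where $x$ is a random unit vector independent of $i$. For a unit vector $z$, (D2) gives

$$z^\top\Pi_Az\ge\frac{\mathbb E_x\,N^{-1}\sum_i(z^\top X_ix)^2}{\max_i\|X_i\|_{\rm op}^2}\ge\frac{0.98}{d\max_i\|X_i\|_{\rm op}^2}.$$

The same bound holds for $\Pi_B$. Hence there is $p\in(0,1]$, independent of $\Theta$, such that

$$pI\preceq\Pi\preceq I. \tag{8}$$

The unprojected case is $\Pi=I$. In all cases the gradients $\nabla e_i$ are linearly independent on $\mathcal O$ and lie in $\operatorname{range}\bar P$. So $H\succ0$.

**No ties.** For $u=[u_A\ \ u_B]$, let $q_i(u)=\langle X_i,u_A^\top u_B\rangle$. On the unit sphere,

$$\frac{f_\xi(\Theta+\rho u)-f_\xi(\Theta-\rho u)}{2\rho}=\langle\nabla f_\xi,u\rangle\|u\|^2+\frac{\rho^2}b\sum_{i\in\xi}\langle\nabla e_i,u\rangle q_i(u). \tag{9}$$

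For both variants, it suffices to show that this homogeneous cubic does not vanish identically on $\mathcal D(\Theta)$. Suppose it does, and write $u=[BZ\ \ AZ']$.

Taking $Z=0$ and then $Z'=0$ gives $\nabla f_\xi=0$. Hence $e_i=0$ for $i\in\xi$, and so $M\ne0$. The part of (9) that is quadratic in $Z'$ vanishes for all $Z$ only if

$$M^\top Z'R(Z')^\top=0,\qquad R(Z')=\sum_{i\in\xi}\langle A^\top AX_i,Z'\rangle X_i .$$

The linear map $R(\cdot)$ is onto $\operatorname{span}\{X_i:i\in\xi\}$, which contains an invertible matrix. For generic $Z'$, the matrix $R(Z')$ is therefore invertible and $M^\top Z'\ne0$. This is a contradiction.

**Existence for all time.** By (2) and (D1), $\Theta$ stays bounded. If $\dot\Theta=\Theta G$, then $\frac d{d\tau}\log\det\Gamma=2\operatorname{tr}G$. For the left and two-sided rules, $G$ has zero diagonal blocks. For the others, $G=-\Lambda\Pi$. Thus

$$\frac d{d\tau}\log\det\Gamma=\begin{cases}0&\text{left or two-sided},\\-2\operatorname{tr}(L\Pi)&\text{right or none}.\end{cases} \tag{10}$$

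Both rates are bounded, so the flow cannot leave $\mathcal O$ in finite time. ∎

### A.4 Proof of Theorem 3.3(a)

**The flattest interpolants.** We follow Ding et al. (2024). Since $S=\|AL_A^{1/2}\|^2+\|BL_B^{1/2}\|^2$, its minimum over factorizations of $M$ is $2\|L_A^{1/2}ML_B^{1/2}\|_*$, where $\|\cdot\|_*$ is the nuclear norm. By (D1) and (D2), the operator

$$Z\mapsto\sqrt{d/N}\,\big(\langle X_i,L_A^{-1/2}ZL_B^{-1/2}\rangle\big)_i$$

satisfies the hypothesis of Fact B.3. Every flattest interpolant therefore has $M=M_*$, and

$$S_{\min}=2\|L_A^{1/2}M_*L_B^{1/2}\|_*\le3\sqrt k .$$

Suppose, for a contradiction, that the flow has an accumulation point $\Theta_\infty$ with $M_\infty\ne M_*$. We show that it is a flattest interpolant.

**The flow converges to $\Theta_\infty$.** By (D4), the interpolants near $\Theta_\infty$ form an analytic manifold. The Riemannian gradient of $S$ on it has norm at most $2\|w\|$. By (2) and (8),

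$$\dot S\le-2p\|w\|^2,\qquad\|\dot\Theta\|\le\|w\|.$$

The sharpness decreases to $S_\infty=S(\Theta_\infty)$. If it reaches this value in finite time, the flow is stationary afterward. Otherwise Fact B.5 gives $a\in(0,1)$ and $c'>0$ such that, near $\Theta_\infty$,

$$-\frac d{d\tau}(S-S_\infty)^{1-a}\ge c'\|\dot\Theta\| .$$

Once the trajectory is close enough to $\Theta_\infty$, this length bound prevents it from leaving the neighborhood. It has finite length and converges to $\Theta_\infty$.

Since $\int\|w\|^2<\infty$, we have $w\to0$ along a sequence of times. So the Riemannian gradient vanishes at $\Theta_\infty$, and $\frac12\nabla S=J^\top\lambda_\infty$ there for some $\lambda_\infty$. By (D4) and (8), $H^{-1}$ stays bounded. Hence

$$\lambda-\lambda_\infty=H^{-1}J\bar P\big(\tfrac12\nabla S-J^\top\lambda_\infty\big)\to0 .$$

It follows that $\Lambda\to\Lambda_\infty$ and $\Theta_\infty\Lambda_\infty=0$.

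**The matrix $\Lambda_\infty$ is positive semidefinite.** We adapt the principle that a flow with full support cannot settle at a nonoptimal point (Chizat and Bach, 2018). Each row of $\Theta$ solves the linear equation $\dot z=-\Pi\Lambda z$. The rows span $\mathbb R^{2d}$ at every finite time and remain bounded. So every solution of this equation is bounded.

Suppose $\Lambda_\infty$ has a negative eigenvalue. Let $\ell$ be the smallest modulus of its nonzero eigenvalues. For $0<\kappa<\ell$, define

$$\psi(z)=z^\top\Lambda_\infty z+\kappa\|z\|^2 .$$

Whenever $\psi(z)\le0$,

$$\|\Lambda_\infty z\|^2\ge\ell\,|z^\top\Lambda_\infty z|\ge\ell\max\{\kappa\|z\|^2,\,|\psi(z)|\}.$$

Choose $\kappa$ small and then a late starting time, so that throughout the region $\psi\le0$,

$$\kappa\|z\|\le\tfrac p6\|\Lambda_\infty z\|,\qquad\|(\Lambda-\Lambda_\infty)z\|\le\tfrac p6\|\Lambda_\infty z\|.$$

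In this region, (8) yields

$$\dot\psi=-2(\Lambda_\infty z+\kappa z)^\top\Pi\Lambda z\le-p\|\Lambda_\infty z\|^2\le p\ell\,\psi .$$

A solution started at an eigenvector with negative eigenvalue has $\psi<0$, and hence $\psi\to-\infty$. This contradicts boundedness.

**Optimality.** The matrix $\Lambda_\infty$ is now the usual semidefinite dual certificate (see Boumal, Voroninski and Bandeira, 2016). All interpolants have the same value of $\langle R_\infty,M\rangle$, and $\langle\Lambda_\infty,\Gamma_\infty\rangle=0$. For any interpolant $\tilde\Theta$, therefore,

$$S(\tilde\Theta)-S_\infty=\langle\Lambda_\infty,\tilde\Gamma\rangle\ge0 .$$

So $\Theta_\infty$ is flattest, which forces $M_\infty=M_*$. This contradiction proves $M(\tau)\to M_*$.

**The limiting sharpness.** Write $w=[w_A\ \ w_B]$. By (6),

$$AL_AA^\top-BL_BB^\top=w_AA^\top-Bw_B^\top .$$

Take an accumulation point along times at which $w\to0$. There, $\tilde A=AL_A^{1/2}$ and $\tilde B=BL_B^{1/2}$ satisfy $\tilde A\tilde A^\top=\tilde B\tilde B^\top$. Hence $(\tilde A^\top\tilde B)(\tilde A^\top\tilde B)^\top=(\tilde A^\top\tilde A)^2$, which gives $S=2\|\tilde A^\top\tilde B\|_*=S_{\min}$. Since $S$ is monotone, it converges to $S_{\min}$. ∎

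### A.5 Proof of Theorem 3.3(b)

Define the log-determinant divergence

$$\Phi(\Theta)=\operatorname{tr}Y-\log\det Y-2d,\qquad Y=L^{1/2}\Gamma L^{1/2}/\alpha^2 .$$

It is the sum of $\varphi(x)=x-1-\log x\ge0$ over the eigenvalues of $Y$. Initially these eigenvalues lie in $[1/3,2]$, where $\varphi(x)\le C(x-1)^2$. By (D1),

$$\Phi(\Theta_0)\le C(K^2+d/N). \tag{11}$$

By (2), $\operatorname{tr}Y=S/\alpha^2$ is nonincreasing. By (10), $\det Y$ is constant. The AM–GM inequality gives

$$S\ge2d\alpha^2(\det Y)^{1/(2d)}\ge\alpha^2d/2 .$$

Moreover, $\Phi$ is nonincreasing, so the flow stays in a compact subset of $\mathcal O$.

By LaSalle's invariance principle and (2), every accumulation point has $\bar Pw=0$, that is, $w\perp\mathcal D(\Theta)$. In particular, $A^\top(BL_B-AR)=0$. Set $G=A^\top A/\alpha^2$ and $\hat R=\alpha^2R$. Then

$$M=G\hat RL_B^{-1},\qquad\hat R\in\operatorname{span}\{X_i\}. \tag{12}$$

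We have $\varphi(x)\ge x/2-1$ for all $x>0$, and $\varphi(x)\ge1/6$ for $x\le1/2$. Combining (11) with eigenvalue interlacing and (D1) gives two facts:

- $\|G\|_{\rm op}\le C(1+K^2)$;
- at most $C(1+K^2)$ eigenvalues of $G$ are below $1/4$.

Let $E_0$ project onto the eigenvectors with these small eigenvalues. By (7) and the assumption on $N$,

$$\|E_0\hat R\|^2\le C(1+K^2)\beta^2\|\hat R\|^2\le\tfrac12\|\hat R\|^2 .$$

Hence $x=\|G^{1/2}\hat R\|$ satisfies $x^2\ge\|\hat R\|^2/8$. Using (12), interpolation and (7), in that order,

$$\tfrac12x^2\le\langle\hat R,M\rangle=\langle\hat R,M_*\rangle\le\beta\|\hat R\|\le\sqrt8\,\beta x .$$

So $x\le6\beta$, and

$$\|M\|^2\le4\|G\|_{\rm op}\,x^2\le C(1+K^2)N/d^2 .$$

At $r=d$, Theorem 3.1 gives the same flow for the confined variant. ∎

### A.6 Proof of Corollary 3.4

Let $\Gamma_{\rm init}$ be the initial Gram matrix, and set $K_0=\|\Gamma_{\rm init}-I\|$. In the orthonormal case, $K_0=0$. In the Gaussian case, Fact B.1 gives $\|\Gamma_{\rm init}-I\|_{\rm op}\le C\sqrt{d/h}$, and hence $K_0\le Cd/\sqrt h$. In both cases,

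$$\|\Gamma_{\rm init}-I\|_{\rm op}\le C\sqrt\varepsilon,\qquad(1+K_0^2)N/d^2\le C\varepsilon .$$

The initial product has norm at most $K_0$ and is independent of the data. A chi-square bound gives $\|e_{\rm init}\|\le2(1+K_0)\sqrt{N/d}$ with the required probability.

We use the standard lazy-training argument. Up to a rescaling of time, gradient flow is $\Theta'=-J^\top e$. While $\sigma_{\min}(A)\ge1/2$, (D3) gives $\|J^\top e\|\ge\frac14\sqrt d\,\|e\|$. The residual then decays exponentially, and

$$\|e\|'=-\frac{\|J^\top e\|^2}{\|e\|}\le-\tfrac14\sqrt d\,\|\Theta'\| .$$

The path length is at most $4\|e_{\rm init}\|/\sqrt d\le C\sqrt\varepsilon$. For small $c$, the condition on $\sigma_{\min}(A)$ persists, so the flow converges to an interpolant $\Theta_0$.

This interpolant meets the hypotheses of Theorem 3.3(b) with $\alpha=1$ and $K=K_0+C\sqrt\varepsilon$. Theorems 3.3 and 3.1, together with $\|M-M_*\|\ge1-\|M\|$, finish the proof. ∎

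### A.7 Proof of Theorem 3.5

**(a)** Take $\alpha=1$. The hypotheses and (11) give

$$\Phi(\Theta)\le C(K^2+d/N)+2\gamma\le\tfrac12,$$

provided $c$ is small and $C_0$ is large. On the set where $\varphi\le1$, we have $(x-1)^2\le C\varphi(x)$. Since $L^{-1}$ is block diagonal and $M$ is an off-diagonal block of $\Gamma$,

$$\|M\|^2\le\|\Gamma-L^{-1}\|^2\le2\|Y-I\|^2\le C\Phi(\Theta).$$

**(b)** Define

$$F_\rho(\Theta)=\mathbb E\max\{f_\xi(\Theta+\rho u),\,f_\xi(\Theta-\rho u)\}.$$

Ties have probability zero on $\mathcal O$. By dominated convergence, $F_\rho$ is continuously differentiable there, with $\nabla F_\rho=g_\rho$. Thus Algorithm 1 is projected SGD on $F_\rho$.

Since $e_i(\Theta+\rho u)=e_i+\rho\langle\nabla e_i,u\rangle+\rho^2q_i(u)$ and $\mathbb Eq_i(u)=0$,

$$F_\rho(\Theta)\ge\mathbb Ef(\Theta+\rho u)=f(\Theta)+\frac{\rho^2}{2D}S(\Theta)+c_X\rho^4,$$

where $c_X$ does not depend on $\Theta$. At the interpolant $\Theta_0$, equation (9) shows that the gap in this inequality is $O(\rho^3)$. So, for every sufficiently small $\rho$,

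$$F_\rho(\Theta)\le F_\rho(\Theta_0)+\rho^3\quad\Longrightarrow\quad S(\Theta)\le S(\Theta_0)+d/N. \tag{13}$$

Fix such a $\rho$, and stop the iterates when they leave the compact set $\{\Phi\le1\}\subset\mathcal O$. Each increment of $F_\rho$ is $O(\eta)$ and has conditional mean

$$-\eta\|P\nabla F_\rho\|^2+o(\eta)\le o(\eta),$$

uniformly. By Doob's inequality, the premise of (13) holds at all steps up to $\tau/\eta$ or the stopping time, with probability tending to one.

By Proposition 3.2, $\log\det\Gamma$ changes by $O(\eta^2)$ within each period. It therefore changes by $O(\eta)$ in total. Part (a) now applies with $\gamma=d/N$. It also gives $\Phi\le1/2$, so the stopping time is not reached. ∎

### A.8 Proof of Proposition 3.6

Let the layers be $W_1,\dots,W_m$. Let $E_l$ swap the two copies in hidden layer $l$, and set $E_0=I$ and $E_m=-1$. The map $\iota:W_l\mapsto E_lW_lE_{l-1}$ is an orthogonal involution. It fixes $\theta_0$ and negates the network's output. Hence $S\circ\iota=S$, and $\iota\nabla S(\theta_0)=\nabla S(\theta_0)$.

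At $\theta_0$, each per-example gradient of layer $l$ has the form $\delta x^\top$. The layer input satisfies $E_{l-1}x=x$, and the backpropagated vector satisfies $E_l\delta=-\delta$. Any update $\Delta$ whose columns and rows lie in the spans of these vectors therefore has $\iota\Delta=-\Delta$. It is orthogonal to $\nabla S(\theta_0)$. This applies both to the range of $P$ and to the rows of $J$.

Finally, scaling $W_m$ by $s$ scales every hidden-layer gradient by $s$ and leaves the output-layer gradient unchanged. The derivative of $S$ in $s$ at $s=1$ is positive unless all hidden-layer gradients vanish. ∎

## B. Results used

**Fact B.1** (Davidson and Szarek, 2001). If $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**Fact B.2** (Candès and Plan, 2011, Theorem 2.3). Fix $\delta\in(0,1)$. Let $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries, with $N\ge C_\delta sd$. With probability at least $1-C_\delta e^{-c_\delta N}$, every $Z$ of rank at most $s$ satisfies $\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le\delta\|Z\|^2$.

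**Fact B.3** (Recht, Fazel and Parrilo, 2010, Theorem 3.3). Suppose that, for some $\delta<1/10$, we have $(1-\delta)\|Z\|\le\|\mathcal AZ\|\le(1+\delta)\|Z\|$ whenever $\operatorname{rank}Z\le5k$. Then every $Z_0$ of rank $k$ is the unique minimizer of $\|Z\|_*$ subject to $\mathcal AZ=\mathcal AZ_0$.

**Fact B.4** (Parametric transversality; Guillemin and Pollack, 1974). If zero is a regular value of a smooth map $\Psi(\theta,x)$, then it is a regular value of $\Psi(\cdot,x)$ for almost every $x$.

**Fact B.5** (Łojasiewicz inequality; see Absil, Mahony and Andrews, 2005). If $S$ is real analytic near $\theta_\infty$, there are $a\in(0,1)$ and $C'$ such that $|S-S(\theta_\infty)|^a\le C'\|\nabla S\|$ near $\theta_\infty$. Through an analytic chart, the same holds on an analytic submanifold with its Riemannian gradient.
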